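\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hH}{\widehat{H}}
\newcommand{\ii}{\mathrm{i}}

\title{Random neural networks as well-conditioned linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fitting the last layer of a network with one random hidden layer amounts to solving a linear system. We ask how wide the layer must be before some monotone activation function makes this system well-conditioned. For $n$ unit vectors with pairwise inner products at most $\rho$, the worst-case answer is $n^{b_*+o(1)}$, where
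\[
b_*=\frac{\bigl(1-\rho+\sqrt{\rho+\rho^2}\bigr)^2}{1-\rho}.
\]
For points at least $60^\circ$ apart the exponent is $2+\sqrt3$. Above this width, a shifted ReLU gives condition number $1+o(1)$ in every dimension. Below it, every monotone activation function fails on a natural random data set, even if it is chosen after seeing the data and the weights. On a range of widths $m$ below the threshold, we show that the optimal condition number is $n^{1+o(1)}m^{-1/b_*}$. We also show that in high dimension Wendland activation functions are almost perfectly conditioned at infinite width, but exponentially ill-conditioned at every polynomial width.
\end{abstract}

\section{Introduction}

A hidden layer with $m$ random neurons turns $n$ data points into an $n\times m$ feature matrix. Its rank decides whether all labels can be fit, and its condition number governs how long gradient descent takes to fit them. Benson, Damle, and Townsend~\cite{BDT} developed this point of view and proposed designing the activation function to make the condition number small. Their Wendland activation functions outperform ReLU and swish in experiments, and they expected these to give well-conditioned systems at widths not far above $n$. All four activation functions in their experiments are monotone on the relevant interval $[-1,1]$. This raises the question we answer here: how wide must the layer be if we may use the best monotone activation function?

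Much is known about the smallest eigenvalue of the Gram matrix for a fixed activation function~\cite{PSG}. Most recently, Becchetti, Russo, and Skorupinski~\cite{BRS} showed that nearly linear width recovers its infinite width value, up to a constant, for homogeneous non-polynomial activations and separated data. This does not make the condition number small; for ReLU it is at least of order $n$. Small condition numbers are known for Fourier features on random data~\cite{CS,CSW}, which oscillate, and for networks whose depth grows like $\log n$~\cite{AAK}. Activation functions have also been optimized for test error and sensitivity in the proportional regime~\cite{WB}. We know of no earlier lower bound on conditioning that covers all monotone activation functions.

The natural candidate is an activation function that rarely fires. Sparse random layers reduce correlations~\cite{BS}, and Vershynin~\cite{V} used threshold and ReLU layers with a large shared bias to make separated data nearly orthogonal in pairs. Suppose that inner products are at most $\rho$ and that a neuron fires with probability $n^{-a}$. The estimate for the intersection of two spherical caps, familiar from nearest neighbor search~\cite{ALRW}, shows that the infinite width matrix is nearly a multiple of the identity once $a>a_*=(1+\rho)/(1-\rho)$. Since every point needs an active neuron, this suggests width $n^{a_*}$. The matrix Chernoff bound of~\cite[Sect.~2.2]{BDT}, applied to a steep ramp, guarantees only that width $n^{a_*+1+o(1)}$ is enough.

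The true exponent $b_*$ lies strictly between these two. For $\rho=1/2$ the three exponents are $3$, $2+\sqrt3$, and $4$. The infinite width matrix misses the effect of a few neurons that point toward a cluster of data and fire on many points at once. Making the layer sparser reduces the typical overlap between points, but it increases the relative weight of these neurons, and $b_*$ balances the two effects.

In Section~\ref{sec:lower} we prove the lower bound for all monotone activation functions simultaneously. The data are uniformly random points with a constant coordinate appended, which is how biases are handled in~\cite{BDT}. In Section~\ref{sec:upper} we show that a shifted ReLU attains the bound on every separated data set, and in Section~\ref{sec:wendland} that Wendland activation functions are very far from attaining it. Section~\ref{sec:escape} shows that a second layer, or an oscillating activation function, brings the exponent down to one. Section~\ref{sec:training} gives the consequences for gradient descent. All of our results are asymptotic in $n$, and none concerns generalization.

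\section{A random hidden layer on separated data}\label{sec:model}

Let $X\in\R^{d\times n}$ have columns $x_1,\ldots,x_n\in\bbS^{d-1}$, and let the columns $w_1,\ldots,w_m$ of $W$ be independent and uniform on $\bbS^{d-1}$. For an activation function $\gamma\colon[-1,1]\to\R$, applied entrywise, set
\[
Z=m^{-1/2}\gamma(X^TW),\qquad \hH=ZZ^T,\qquad H=\E_W\hH.
\]
Fitting labels $y$ with the last layer means solving $Z\alpha=y$. We study $\kappa(\hH)=\lambda_{\max}(\hH)/\lambda_{\min}(\hH)$, taken to be infinite if $\hH$ is singular.

\begin{definition}
For $0<\rho<1$, the data set $X$ is \emph{$\rho$-separated} if $x_i^Tx_k\le\rho$ for all $i\ne k$. Antipodal points are allowed.
\end{definition}

Throughout, $\rho$ and $b>1$ are fixed, $m=\lceil n^b\rceil$, and $n\to\infty$ along an arbitrary sequence of dimensions and data sets. Statements about all such sequences are therefore uniform in the data. Constants may depend on fixed parameters, but not on $n$, $d$, or $X$. We write w.h.p.\ for ``with probability tending to one,'' and call a quantity \emph{negligible} if it is $O(n^{-M})$ for every fixed $M$. By comparing volumes, a $\rho$-separated set has $d\ge c_\rho\log n$.

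\subsection{The critical exponent}
Define
\[
a_*=\frac{1+\rho}{1-\rho},\qquad
b_*=\bigl(\sqrt{\rho a_*}+\sqrt{1-\rho}\bigr)^2,\qquad
b_0=\frac{b_*}{1+b_*-a_*},\qquad \xi=\frac{b}{b_*}.
\]
We have $a_*<b_*<a_*+1$. The first inequality is equivalent to $\sqrt{1+\rho}<1+\sqrt\rho$, and the second is Cauchy--Schwarz. It follows that $1<b_0<b_*$. The choice $a=\xi a_*$ satisfies
\begin{equation}\label{eq:balance}
\rho b<a<b,\qquad \frac{a}{a_*}=\frac{(\sqrt b-\sqrt{\rho a})^2}{1-\rho}=\xi.
\end{equation}
We also use the identity
\begin{equation}\label{eq:swap}
\frac{(\tau-\sqrt{\rho b})^2}{1-\rho}=\tau^2-b+\frac{(\sqrt b-\sqrt\rho\,\tau)^2}{1-\rho},\qquad \tau\in\R.
\end{equation}

\subsection{Spherical caps and concentration}
Let $w$ be uniform on $\bbS^{d-1}$ and write $z_i=x_i^Tw$. The density of $z_i$ is $f(s)=c_d(1-s^2)^{(d-3)/2}$ with $c_d\asymp\sqrt d$. We use the standard facts that $\E(dz_i^2)^2\le3$ and
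\begin{equation}\label{eq:cap}
\Pr\{z_i\ge s\}\le(1-s^2)_+^{(d-1)/2}\le e^{-(d-1)s^2/2},\qquad s\ge0.
\end{equation}
If $z_i,z_k\ge s$, then $(x_i+x_k)^Tw\ge2s$. Since $1-qs^2\le(1-s^2)^q$ for $q\ge1$ and $0\le s\le1$, this gives
\begin{equation}\label{eq:pair}
\Pr\{z_i\ge s,\ z_k\ge s\}\le(1-s^2)^{q(d-1)/2}\quad\text{if } q\ge1\text{ and } q\|x_i+x_k\|^2\le4.
\end{equation}
For distinct points of a $\rho$-separated set we may take $q=2/(1+\rho)=1+1/a_*$.

When $d/\log n\to\infty$, it is convenient to rescale by $\theta=\sqrt{d/(2\log n)}$. For fixed $s\ge0$, the formula for $f$ and~\eqref{eq:cap} give
\begin{equation}\label{eq:tail}
\Pr\{\theta z_i\ge s+o(1)\}=n^{-s^2+o(1)},\qquad
\Pr\{0\le\theta z_i-s\le(\log n)^{-1/2}\}=n^{-s^2+o(1)}.
\end{equation}

Lastly, we need the matrix Chernoff inequality~\cite[Thm.~5.1.1]{T} in the following standard form. Let $S$ be a sum of independent positive semi-definite $k\times k$ matrices of norm at most $L$, with $\mu_-I\preceq\E S\preceq\mu_+I$. For $0<\delta<1$,
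\begin{equation}\label{eq:chernoff}
\begin{aligned}
\Pr\{\lambda_{\min}(S)\le(1-\delta)\mu_-\}&\le ke^{-\delta^2\mu_-/(2L)},\\
\Pr\{\lambda_{\max}(S)\ge(1+\delta)\mu_+\}&\le ke^{-\delta^2\mu_+/(3L)}.
\end{aligned}
\end{equation}

\section{Activation functions and their conditioning}

\subsection{Failure of monotone activation functions}\label{sec:lower}

\begin{definition}\label{def:data}
The random data set $X_\rho$ consists of the points $x_i=(\sqrt\rho,\sqrt{1-\rho}\,u_i)$, where $u_1,\ldots,u_n$ are uniform on $\bbS^{d-2}$, independent of each other and of $W$.
\end{definition}

Appending a $1$ to uniformly random unit vectors and renormalizing gives $X_{1/2}$. In the next theorem $\gamma$ may change sign, may be discontinuous, and may depend on $X$ and $W$.

\begin{theorem}\label{thm:lower}
Let $1<b<b_*$, $\epsilon>0$, $d/\log n\to\infty$, and $X=X_\rho$. Then w.h.p., simultaneously for every monotone $\gamma$, all but $o(n)$ eigenvalues of $\hH$ are at most $n^{-1+b/b_*+\epsilon}\lambda_{\max}(\hH)$. In particular,
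\[
\kappa(\hH)\ge n^{1-b/b_*-\epsilon}.
\]
The same conclusions hold for some deterministic $\rho$-separated data sets.
\end{theorem}

\begin{proof}
Since $\gamma$ and $-\gamma$ give the same $\hH$, we may assume that $\gamma$ is non-decreasing. Put $g(s)=\gamma(s/\theta)$, extended by constants to $\R$, and let
\[
Y_{ij}=\theta x_i^Tw_j,\qquad \beta_j=\theta e_1^Tw_j,\qquad N_j(s)=\#\{i:Y_{ij}\ge s\}.
\]
Thus $m\lambda_{\max}(\hH)=\|g(Y)\|_2^2$. Condition on $W$, and suppose that $\beta_j=\beta+o(1)$ for a fixed $\beta$. The entries of column $j$ of $Y$ are independent copies of $\sqrt\rho\,\beta_j+(1+o(1))\sqrt{1-\rho}\,\theta v_1$, where $v$ is uniform on $\bbS^{d-2}$. By~\eqref{eq:tail}, for fixed $s$ the count $N_j(s)$ is binomial with mean $n^{1-D(s,\beta)+o(1)}$, where
\[
D(s,\beta)=\frac{(s-\sqrt\rho\,\beta)_+^2}{1-\rho}.
\]
The Markov and Chebyshev inequalities show that w.h.p.
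\begin{equation}\label{eq:count}
N_j(s)\le n^{1-D(s,\beta)+o(1)},\qquad\text{and}\qquad N_j(s)\ge n^{1-D(s,\beta)-o(1)}\ \text{ if }D(s,\beta)<1.
\end{equation}

Let $a=\xi a_*$ and fix a small $\delta>0$. Let $T$ consist of the positive multiples of $\delta$, up to and including the first one that exceeds $\sqrt b$. We claim that w.h.p., for every non-decreasing $g$ and every $\tau\in T$,
\begin{equation}\label{eq:claim}
\|g(Y)\|_2^2\ge g(\tau)_+^2\,n^{b-\tau^2+1-\xi-O(\delta)}.
\end{equation}
The constant in $O(\delta)$ depends only on $b$ and $\rho$. We use finitely many events for each $\tau$, none of which involves $g$.

\emph{The case $\tau^2\ge a$.} Take $\beta=\sqrt b-\delta$. By~\eqref{eq:tail}, w.h.p.\ some neuron has $\beta_j=\beta+o(1)$. For small $\delta$ we have $\sqrt{\rho b}<\sqrt a\le\tau\le\sqrt{b/\rho}$, so~\eqref{eq:balance} and~\eqref{eq:swap} give
\[
D(\tau,\beta)\le\tau^2-b+\xi+O(\delta)<1.
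\]
Column $j$ of $g(Y)$ has squared norm at least $g(\tau)_+^2N_j(\tau)$, and~\eqref{eq:count} yields~\eqref{eq:claim}.

\emph{The case $\tau^2<a$.} Take $\beta=2\sqrt\rho\,\tau/(1+\rho)$. Then $0<\beta<\tau<\sqrt b$, and
\begin{equation}\label{eq:saddle}
D(\tau,\beta)=\frac{\tau^2}{(1+\rho)a_*}<1,\qquad
\beta^2+2D(\tau,\beta)=\tau^2+\frac{\tau^2}{a_*}\le\tau^2+\xi.
\end{equation}
By~\eqref{eq:tail}, w.h.p.\ we can use $W$ alone to select $n^{b-\beta^2-o(1)}$ disjoint pairs $(j,k)$ with $\beta_j=\beta+o(1)$ and $\beta_k=-\beta+o(1)$. Call a pair \emph{good} if
\begin{enumerate}
\item[(a)] $N_j(\tau)\ge n^{1-D(\tau,\beta)-\delta}$;
\item[(b)] $N_j(s)\ge2N_k(s)$ for all $s\ge0$; and
\item[(c)] $\#\{i:Y_{ik}\le s\}\ge2\,\#\{i:Y_{ij}\le s\}$ for all $s\le0$.
\end{enumerate}
Given $W$, each pair is good with probability $1-o(1)$, uniformly over the pairs. Indeed, (a) follows from~\eqref{eq:count}. For (b), let $s_l=l\sqrt\rho\,\beta$ for integers $l\ge0$. On $[s_l,s_{l+1}]$ we have $N_j(s)\ge N_j(s_{l+1})$ and $N_k(s)\le N_k(s_l)$, while
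\[
D(s_{l+1},\beta)=\frac{s_l^2}{1-\rho}<\frac{s_{l+1}^2}{1-\rho}=D(s_l,-\beta).
\]
For the finitely many $l$ with $D(s_l,-\beta)\le1$, (b) holds on $[s_l,s_{l+1}]$ by~\eqref{eq:count}. For the next $l$, \eqref{eq:count} gives $N_k(s_l)=0$, which covers all remaining $s$. Property (c) is symmetric to (b). By Markov's inequality, w.h.p.\ at least half of the pairs are good.

Write the sum of column $j$ of $g(Y)$ as $S_j=P_j-Q_j$, where $P_j$ and $Q_j$ are the sums of the positive and negative parts of its entries. For a good pair, (b) and (c) imply that every upper half-line, open or closed, contains at least as many of the $Y_{ij}$ as of the $Y_{ik}$. Integrating over the level sets of $g$ gives $P_j\ge P_k$ and $Q_k\ge Q_j$. If $g(0)\le0$, then (b) gives $P_j\ge2P_k$ in the same way, so $S_j-S_k\ge P_j/2$. If $g(0)>0$, then (c) gives $Q_k\ge2Q_j$, so $2S_j-S_k\ge P_j$. In either case
\[
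|S_j|+|S_k|\ge\tfrac12P_j\ge\tfrac12g(\tau)_+N_j(\tau).
\]
Testing $g(Y)$ against the vector of all ones, we obtain
\[
\|g(Y)\|_2^2\ge\frac1n\sum_jS_j^2\ge g(\tau)_+^2\,n^{b-\beta^2+1-2D(\tau,\beta)-O(\delta)}.
\]
By~\eqref{eq:saddle}, this completes the proof of~\eqref{eq:claim}.

Since $-Y$ has the same distribution as $Y$, we may also apply~\eqref{eq:claim} to $-Y$ and the function $-g(-s)$. Hence~\eqref{eq:claim} holds w.h.p.\ with $g(\tau)_+$ replaced by
\[
M(\tau)=\max\{g(\tau),-g(-\tau)\}=\max_{|s|\le\tau}|g(s)|.
\]
Call row $i$ \emph{typical} if $\max_j|Y_{ij}|<\max T$ and $\#\{j:|Y_{ij}|\ge\tau-\delta\}\le n^{b-(\tau-\delta)^2+\delta}$ for all $\tau\in T$. By~\eqref{eq:tail} and Markov's inequality, each row is typical with probability $1-o(1)$, so w.h.p.\ all but $o(n)$ rows are. For a typical row,
\[
m\hH_{ii}\le\sum_{\tau\in T}M(\tau)^2n^{b-\tau^2+O(\delta)}\le n^{\xi-1+O(\delta)}\,m\lambda_{\max}(\hH).
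\]
The principal submatrix of $\hH$ on the typical rows has at most $n^{1-\delta}$ eigenvalues exceeding $n^\delta$ times its largest diagonal entry, as its trace shows. Cauchy interlacing proves the assertion for $X_\rho$ once $\delta$ is small enough.

For the last statement, apply the result with $\epsilon/2$ to $X_{\rho'}$, where $\rho'<\rho$ is sufficiently close to $\rho$. By~\eqref{eq:cap}, $X_{\rho'}$ is $\rho$-separated w.h.p., and Fubini's theorem lets us fix a suitable realization for each $n$.
\end{proof}

\subsection{The shifted ReLU}\label{sec:upper}

For fixed $a>0$, define the shift $t\in(0,1)$ and the activation function $\gamma_a$ by
\[
(1-t^2)^{d/2}=n^{-a},\qquad \gamma_a(z)=\sqrt d\,(z-t)_+.
\]
Let $X$ be $\rho$-separated, in any dimension. As $d\ge c_\rho\log n$, the shift is bounded away from $1$ and $dt^2\asymp\log n$. Consequently,
\begin{equation}\label{eq:near}
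(1-s^2)^{d/2}=n^{-a+o(1)}\quad\text{and}\quad f(s)=\sqrt d\,n^{-a+o(1)}\qquad\text{for }|s-t|\le d^{-1/2}.
\end{equation}
Let $\phi=\gamma_a(X^Tw)\in\R^n$ be the output of one neuron, and let $\mathcal B$ be the event $\|\phi\|_\infty\le\log n$. By~\eqref{eq:cap} and Cauchy--Schwarz, $\Pr(\mathcal B^c)$ and $\E[\|\phi\|^2;\mathcal B^c]$ are negligible. With~\eqref{eq:cap}, \eqref{eq:pair}, and~\eqref{eq:near}, this gives
\begin{equation}\label{eq:entries}
h:=\E\phi_i^2=n^{-a+o(1)},\qquad 0\le\E[\phi_i\phi_k;\mathcal B]\le n^{-a-a/a_*+o(1)}\quad(i\ne k).
\end{equation}

The main task is to control the number $N=\#\{i:z_i\ge t\}$ of points on which a neuron fires. The sharp exponent calls for moments of non-integer order, which we obtain by comparison with equicorrelated Gaussians.

\begin{lemma}\label{lem:load}
Fix a real $r\ge1$ and let $q=r/(1-\rho+\rho r)$. Then $\E(N-\lceil r\rceil)_+^r\le n^{r-aq+o(1)}$.
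\end{lemma}

\begin{proof}
Let $k=\lceil r\rceil$ and $\Psi(u)=(u-k)_+^r$. Let $G\in\R^d$ be a standard Gaussian vector and let $\zeta_0,\ldots,\zeta_n$ be independent standard normals. For $\tau>0$, set
\[
N'=\#\{i:x_i^TG\ge\tau\},\qquad N''=\#\{i:\sqrt\rho\,\zeta_0+\sqrt{1-\rho}\,\zeta_i\ge\tau\}.
\]
We use the Slepian--Kahane inequality~\cite[Thm.~3.11]{LT}: if two centered Gaussian vectors have equal variances and $\E U_iU_l\le\E V_iV_l$ for $i\ne l$, then $\E F(U)\le\E F(V)$ for every smooth $F$ with bounded derivatives such that $\partial_i\partial_lF\ge0$ for $i\ne l$. The sign condition holds for a convex function of a sum of non-decreasing functions of the coordinates. Smoothing $\Psi$ and the indicator of $[\tau,\infty)$ and passing to the limit gives $\E\Psi(N')\le\E\Psi(N'')$.

Given $\zeta_0$, the count $N''$ is binomial with some success probability $p$. For integers $u\ge0$ we have $\Psi(u)\le[u(u-1)\cdots(u-k+1)]^{r/k}$, so Jensen's inequality gives $\E[\Psi(N'')\mid\zeta_0]\le(np)^r$. Moreover, $p\le\exp(-\nu\tau+\nu\sqrt\rho\,\zeta_0+\nu^2(1-\rho)/2)$ for every $\nu>0$. Taking $\nu=\tau/(1-\rho+\rho r)$ and averaging over $\zeta_0$, we find
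\begin{equation}\label{eq:gauss}
\E\Psi(N')\le n^re^{-q\tau^2/2}.
\end{equation}

To return to the sphere, take $w=G/\|G\|$, $\lambda=1/(1-t^2)$, and $\tau^2=t^2\lambda d=(\lambda-1)d$. The event $\|G\|^2\ge\lambda d$ is independent of $w$, and on it $N\le N'$. Rescaling the Gaussian integral and using the central limit theorem,
\[
\Pr\{\|G\|^2\ge\lambda d\}=\lambda^{d/2}\,\E\bigl[e^{-(\lambda-1)\|G\|^2/2};\|G\|^2\ge d\bigr]\ge c\lambda^{d/2}e^{-(\lambda-1)(d+\sqrt d)/2}.
\]
Divide~\eqref{eq:gauss} by this probability. Since $(\lambda-1)\sqrt d=o(\log n)$, $q\ge1$, and $\lambda-1\ge\log\lambda$,
\[
\E\Psi(N)\le n^{r+o(1)}\lambda^{-d/2}e^{-(q-1)(\lambda-1)d/2}\le n^{r+o(1)}\lambda^{-qd/2}=n^{r-aq+o(1)}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
Let $X$ be $\rho$-separated, in any dimension, and let $\gamma=\gamma_a$ with $a=a_*b/b_*$.
\begin{enumerate}
\item[(i)] If $b>b_*$, then w.h.p.\ $\|\hH/h-I\|_2=o(1)$, and so $\kappa(\hH)=1+o(1)$.
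\item[(ii)] If $b_0<b\le b_*$, then for every $\epsilon>0$, w.h.p.\ $\kappa(\hH)\le n^{1-b/b_*+\epsilon}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Set
\[
u=\frac{(\sqrt a-\sqrt{\rho b})^2}{1-\rho},\qquad r=\frac{(1-\rho)\sqrt b}{\sqrt\rho\,(\sqrt a-\sqrt{\rho b})}.
\]
By~\eqref{eq:balance} and~\eqref{eq:swap}, $r\ge1$ and $u=a-b+\xi$. For this $r$ we have $q=\sqrt{b/(\rho a)}$ in Lemma~\ref{lem:load}, and $aq-ru=b$. Fix $\delta>0$ and let $R=n^{(1-u)_++\delta}$. Markov's inequality gives
\[
\Pr\{N>R\}\le n^{r-aq-r(1-u+\delta)+o(1)}=n^{-b-r\delta+o(1)}.
\]
Thus $\mathcal E=\mathcal B\cap\{N\le R\}$ fails with probability $o(1/m)$, and w.h.p.\ $m\hH$ agrees with a sum of $m$ independent copies of $\phi\phi^T\mathbf 1_{\mathcal E}$.

The diagonal entries of $\widetilde H=\E[\phi\phi^T;\mathcal E]$ are $h-O(m^{-1}\log^2n)=(1-o(1))h$, because $a<b$. The other entries are bounded by~\eqref{eq:entries}. Each summand has norm at most $L=R\log^2n$. Therefore, by Gershgorin's theorem,
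\[
\|\widetilde H/h-I\|_2\le o(1)+n^{1-\xi+o(1)},\qquad\text{while}\qquad \frac{L}{mh}=n^{\max\{1-\xi,\,a-b\}+\delta+o(1)}.
\]
If $\xi>1$, choose $\delta<\min\{\xi-1,b-a\}$. Then~\eqref{eq:chernoff}, with relative deviation $1/\log n$, proves (i).

If $\xi\le1$, we may take $\mu_+=mh\,n^{1-\xi+2\delta}$ in~\eqref{eq:chernoff}, so w.h.p.\ $\lambda_{\max}(\hH)\le n^{1-\xi-a+3\delta}$. The hypothesis $b>b_0$ is equivalent to $b-a>1-a/a_*$. Under this condition, Lemma~\ref{lem:min} in the appendix gives $\lambda_{\min}(\hH)\ge n^{-a-\delta}$ w.h.p. Taking $\delta=\epsilon/4$ proves (ii).
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} show that $b_*$ is the critical exponent, whether ``well-conditioned'' means $\kappa=1+o(1)$ or only $\kappa=n^{o(1)}$. More precisely, for every $b>b_0$ the best condition number that a monotone activation function can guarantee on $\rho$-separated data is
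\[
n^{o(1)}\max\bigl\{1,\ n\,m^{-1/b_*}\bigr\}.
\]
By continuity in $\rho$, this is also the optimum on $X_\rho$ when $d/\log n\to\infty$.

\subsection{Wendland activation functions}\label{sec:wendland}

The two Wendland activation functions used in the experiments of~\cite{BDT} are non-decreasing and vanish for $z\le0$. On $[0,1]$ they have the form $(1-\sqrt{1-z})^\ell P(z)$, with $\ell\ge d/2$ and $1\le P\le Cd^2$. Since $(1-\sqrt{1-z})/z$ is increasing,
\begin{equation}\label{eq:steep}
\gamma(\vartheta z)\le Cd^2\vartheta^{d/2}\gamma(z),\qquad 0\le\vartheta,z\le1.
\end{equation}
This steepness helps at infinite width and hurts at polynomial width.

\begin{theorem}\label{thm:wendland}
Let $\gamma$ be either of these functions, let $d/\log n\to\infty$, and let $X$ be any $\rho$-separated data set. Then $\kappa(H)\to1$. However, for every $b>1$ there is $c=c(b,\rho)>0$ such that w.h.p.\ $\kappa(\hH)\ge e^{cd}$.
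\end{theorem}

\begin{proof}
For $i\ne k$, symmetry gives $H_{ik}\le2\,\E[\gamma(z_i)\gamma(z_k);0<z_k\le z_i]$. Let $\vartheta=(1+\rho)/2$. By~\eqref{eq:steep}, the region $z_k\le\vartheta z_i$ contributes at most $Cd^2\vartheta^{d/2}H_{11}$ to the expectation. The region $z_i\le1/8$ contributes at most $\gamma(1/8)^2\le C^2d^44^{-d}\gamma(1/2)^2$, whereas $H_{11}\ge2^{-d}\gamma(1/2)^2$ for large $d$. In the remaining region, $z_k-(x_i^Tx_k)z_i\ge(1-\rho)/16$. Given $z_i$, this has probability exponentially small in $d$, by~\eqref{eq:cap} on $\bbS^{d-2}$, and the integrand is at most $\gamma(z_i)^2$. Altogether $0\le H_{ik}\le e^{-c'd}H_{11}$ for some $c'>0$, and Gershgorin's theorem gives $\kappa(H)\to1$.

For the second statement, let $\delta=1/(2a_*)$, $\tau^2=b+\delta$, and $k=\lceil n^{1/a_*}\rceil$. Since $\tau>1$, inclusion--exclusion with~\eqref{eq:pair} and~\eqref{eq:tail} gives
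\[
\Pr\Bigl\{\max_{i\le k}\theta z_i\ge\tau\Bigr\}\ge kn^{-\tau^2-o(1)}-k^2n^{-\tau^2-\tau^2/a_*+o(1)}\ge n^{-b+\delta-o(1)}.
\]
So w.h.p.\ some entry of $\theta X^TW$ is at least $\sqrt{b+\delta}$. By~\eqref{eq:tail}, w.h.p.\ every entry of its first row is at most $\sqrt{b+\delta/2}$. Either $\hH_{11}=0$ and $\hH$ is singular, or~\eqref{eq:steep} gives
\[
\kappa(\hH)\ge\frac{\max_i\hH_{ii}}{\hH_{11}}\ge\frac{1}{C^2d^4m}\left(\frac{b+\delta}{b+\delta/2}\right)^{d/2}.
\]
The result follows because $\log m=o(d)$.
\end{proof}

There is no conflict with the experiments in~\cite{BDT}, where $d\le10$.

\subsection{Depth and oscillation}\label{sec:escape}

The exponent $b_*$ tends to infinity as $\rho\to1$, but to $1$ as $\rho\to0$. As in Vershynin's two-stage construction~\cite{V}, we can spend one layer on reducing $\rho$.

\begin{corollary}
Let $X$ be $\rho$-separated and $b>1$. There are two shifted ReLU activation functions for which two independent random layers of width $\lceil n^b\rceil$, with the outputs of the first normalized to unit length, give $\kappa(\hH)=1+o(1)$ at the second layer w.h.p.
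\end{corollary}

\begin{proof}
Use $\gamma_1$ in the first layer. Apply~\eqref{eq:entries} and the scalar case of~\eqref{eq:chernoff}, with $L=\log^2n$, to each entry of its Gram matrix. W.h.p.\ all rows of $\gamma_1(X^TW)$ have squared norm at least $n^{b-1-o(1)}$, and distinct rows have inner product at most $n^{(b-1-1/a_*)_++o(1)}$. The normalized rows are therefore $\rho'$-separated for any fixed $\rho'>0$. Choose $\rho'$ with $b_*(\rho')<b$ and apply Theorem~\ref{thm:upper}(i) in dimension $m$.
\end{proof}

\begin{remark}
Fourier features~\cite{RR} show that monotonicity cannot be dropped from Theorem~\ref{thm:lower}. For $\gamma(z)=\cos\omega z+\sin\omega z$ we have $H_{ik}=\E\cos(\omega(x_i-x_k)^Tw)$, so $H\to I$ as $\omega\to\infty$, uniformly over $\rho$-separated sets with given $n$ and $d$. For large enough $\omega$, \eqref{eq:chernoff} with $L=2n$ gives $\kappa(\hH)=1+o(1)$ w.h.p.\ for every $b>1$.
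\end{remark}

\section{Training the last layer}\label{sec:training}

Gradient descent on $\frac12\|Z\alpha-y\|^2$, started at zero with step size $\eta$, is the Landweber iteration studied in~\cite{BDT}. Its residual is $y-Z\alpha^{(k)}=(I-\eta\hH)^ky$. Theorem~\ref{thm:lower} controls almost all eigenvalues, so the critical width is visible for typical labels.

\begin{corollary}
In the setting of Theorem~\ref{thm:upper}(i), w.h.p.\ one step with $\eta=1/h$ gives $\|y-Z\alpha^{(1)}\|=o(\|y\|)$, uniformly in $y$.

In the setting of Theorem~\ref{thm:lower}, choose any monotone $\gamma$ and any $\eta>0$ with $\eta\lambda_{\max}(\hH)\le2$, possibly depending on $X$ and $W$. Then draw $y$ uniformly from $\{\pm1\}^n$. W.h.p.
\[
\|y-Z\alpha^{(k)}\|\ge(1-o(1))\|y\|\qquad\text{for all }k\le n^{1-b/b_*-2\epsilon}.
\]
\end{corollary}

\begin{proof}
The first statement is immediate from the formula for the residual. For the second, let $\Pi$ project onto the eigenvectors with eigenvalue greater than $n^{\xi-1+\epsilon}\lambda_{\max}(\hH)$. W.h.p.\ $\E_y\|\Pi y\|^2=\operatorname{rank}\Pi=o(n)$, so $\|\Pi y\|=o(\|y\|)$ w.h.p. Every other component of $y$ is multiplied by a factor of at least $(1-2n^{\xi-1+\epsilon})^k\ge1-2n^{-\epsilon}$.
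\end{proof}

\section{Conclusions}

With one random layer and a monotone activation function, good conditioning on separated data requires polynomially more than $n$ neurons in the worst case. The exponent is $b_*$, and ReLU attains it after a single shift. The infinite width matrix $H$ is an unreliable guide to this design problem: it suggests too small an exponent, and it favors activation functions that fail at all polynomial widths.

Two questions remain. For $1<b\le b_0$ our lower bound on $\kappa(\hH)$ holds, but we have no matching upper bound. For $d=O(\log n)$ our upper bounds hold, but we have not determined the critical exponent.

\begin{thebibliography}{99}
\bibitem{AAK} N.~Agarwal, P.~Awasthi, and S.~Kale, \emph{A deep conditioning treatment of neural networks}, in Algorithmic Learning Theory, 2021. arXiv:2002.01523.
\bibitem{ALRW} A.~Andoni, T.~Laarhoven, I.~Razenshteyn, and E.~Waingarten, \emph{Optimal hashing-based time-space trade-offs for approximate near neighbors}, in ACM--SIAM Symposium on Discrete Algorithms, 2017.
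\bibitem{BS} B.~Babadi and H.~Sompolinsky, \emph{Sparseness and expansion in sensory representations}, Neuron, 83 (2014), pp.~1213--1226.
\bibitem{BRS} L.~Becchetti, M.~Russo, and R.~Skorupinski, \emph{Dimension-free rank lifting from random hyperplane arrangements}, arXiv:2609.39855, 2026.
\bibitem{BDT} A.~R. Benson, A.~Damle, and A.~Townsend, \emph{Over-parametrized neural networks as under-determined linear systems}, arXiv:2010.15959, 2020.
\bibitem{CS} Z.~Chen and H.~Schaeffer, \emph{Conditioning of random feature matrices: Double descent and generalization error}, arXiv:2110.11477, 2021.
\bibitem{CSW} Z.~Chen, H.~Schaeffer, and R.~Ward, \emph{Concentration of random feature matrices in high-dimensions}, arXiv:2204.06935, 2022.
\bibitem{LT} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.
\bibitem{PSG} A.~Panigrahi, A.~Shetty, and N.~Goyal, \emph{Effect of activation functions on the training of overparametrized neural nets}, in International Conference on Learning Representations, 2020.
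\bibitem{RR} A.~Rahimi and B.~Recht, \emph{Random features for large-scale kernel machines}, in Advances in Neural Information Processing Systems 20, 2007.
\bibitem{T} J.~A. Tropp, \emph{An introduction to matrix concentration inequalities}, Found. Trends Mach. Learn., 8 (2015), pp.~1--230.
\bibitem{V} R.~Vershynin, \emph{Memory capacity of neural networks with threshold and ReLU activations}, arXiv:2001.06938, 2020.
\bibitem{WB} J.~Wang and J.~Bento, \emph{Optimal activation functions for the random features regression model}, arXiv:2206.01332, 2022.
\end{thebibliography}

\appendix
\section{The smallest eigenvalue below the critical width}

For $a\le a_*$ we can no longer rely on diagonal dominance. As in~\cite{BRS,PSG}, we use the high-frequency content created by the kink of the activation function. Here it must be extracted from only those neurons that fire on few points. The notation is that of Section~\ref{sec:upper}.

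\begin{lemma}\label{lem:min}
Let $X$ be $\rho$-separated and $\gamma=\gamma_a$, where $0<a\le a_*$ and $b-a>1-a/a_*$. For every $\epsilon>0$, w.h.p.\ $\lambda_{\min}(\hH)\ge n^{-a-\epsilon}$.
\end{lemma}

\begin{proof}
Fix a small $\delta>0$ and put
\[
\Lambda=n^\delta\sqrt d,\qquad \omega=n^{2\delta}\sqrt d,\qquad R=n^{1-a/a_*+\delta},\qquad t'=t-d^{-1/2}=(1-o(1))t.
\]
Let $\sigma(s)=(1+e^{-\Lambda(s-t)})^{-1}$. Then $\sigma\ge1/2$ on $[t,\infty)$, $\sigma\le e^{-n^\delta}$ on $(-\infty,t']$, and $|\sigma^{(j)}|\le C_j\Lambda^j\sigma$. Fix a smooth $\chi_0\colon\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$, and define
\[
\chi=\chi_0\Bigl(R^{-1}\sum_l\sigma(z_l)\Bigr),\qquad \psi_i=\chi\,\sigma(z_i)\,e^{-\ii\omega(z_i-t)}.
\]
On the support of $\chi$ we have $\sum_l\sigma(z_l)\le2R$, and so $N\le4R$. The same bound shows that $A=\chi\sigma(z_i)$ and $A=\chi^2\sigma(z_i)$, viewed as functions of $w\in\R^d$, have $j$th derivatives of operator norm $O(\Lambda^j)$. We estimate the matrices
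\[
B_{ki}=\E[\phi_k\psi_i],\qquad \Gamma_{ki}=\E[\overline{\psi_k}\psi_i].
\]

\emph{Step 1: $\E[\chi\mid z_i=t]\ge1/2$ for large $n$.} Let $l\ne i$ and $c=x_i^Tx_l\le\rho$. Given $z_i=t$, we have $z_l=ct+\sqrt{(1-c^2)(1-t^2)}\,v_1$, with $v$ uniform on $\bbS^{d-2}$. The event $z_l\ge t'$ is impossible if $c=-1$. Otherwise it requires $v_1>0$ and
\[
v_1^2\ge(1-o(1))\frac{1-c}{1+c}\cdot\frac{t^2}{1-t^2}\ge\frac{1-o(1)}{a_*}\log\frac1{1-t^2}.
\]
By~\eqref{eq:cap}, its conditional probability is at most $n^{-a/a_*+o(1)}$. The conditional mean of $\sum_l\sigma(z_l)$ is thus at most $2+n^{1-a/a_*+o(1)}=o(R)$, and Markov's inequality gives the claim.

\emph{Step 2: the off-diagonal entries of $B$ and $\Gamma$ are negligible.} Each has the form
\[
\E\bigl[J(z_k)A(w)e^{-\ii\omega z_i}\bigr],\qquad |J(s)|\le1+\sqrt d\,|s|,
\]
with $A$ as above. Fix large constants $q$ and $K$. Suppose first that $q\|x_i+x_k\|^2\le4$. Unless $z_i,z_k\ge t'$, the integrand has modulus at most $(1+\sqrt d\,|z_k|)e^{-n^\delta}$. By~\eqref{eq:pair}, \eqref{eq:near}, and Cauchy--Schwarz, the entry has modulus at most $n^{-aq/2+o(1)}$.

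Otherwise $x_i=cx_k+c'e$, where $e$ is a unit vector orthogonal to $x_k$ and $c'>0$ is bounded below in terms of $q$ and $\rho$. Write
\[
w=sx_k+ue+\varrho v,\qquad \varrho=\sqrt{1-s^2-u^2}.
\]
Here $(s,u)$ has density $\frac{d-2}{2\pi}\varrho^{d-4}$ on the unit disk, and $v$ is an independent uniform unit vector orthogonal to $x_k$ and $e$. For fixed $s$ and $v$, the chain rule gives
\begin{equation}\label{eq:derivs}
|\partial_u^jA|\le C_j\Lambda^j\varrho^{-2j},\qquad |\partial_u^j\varrho^{d-4}|\le C_j(\sqrt d+d|u|)^j\varrho^{d-4-2j}.
\end{equation}
Integrate by parts $K$ times in $u$ against $e^{-\ii\omega c'u}$. Once $d\ge4K+8$, there are no boundary terms and $\varrho^{d-4-2K}\le e^{-d(s^2+u^2)/4}$. The entry therefore has modulus at most
\[
C(\Lambda/\omega)^K\,d\iint(1+\sqrt d\,|s|)(1+\sqrt d\,|u|)^Ke^{-d(s^2+u^2)/4}\,ds\,du=O(n^{-\delta K}).
\]
Since $q$ and $K$ are arbitrary, the claim follows.

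\emph{Step 3: the diagonal entries.} We have $\Gamma_{ii}\le\E\sigma(z_i)\le n^{-a+o(1)}$, and
\[
B_{ii}=\sqrt d\int_t^1(s-t)F(s)e^{-\ii\omega(s-t)}\,ds,\qquad F(s)=f(s)\,\E[\chi\sigma(z_i)\mid z_i=s].
\]
Writing $w=sx_i+\sqrt{1-s^2}\,v$ and differentiating as in~\eqref{eq:derivs} gives
\[
|F^{(j)}(s)|\le C_j\Lambda^j(1+\sqrt d\,|s|)^j(1-s^2)^{-j}f(s).
\]
In particular, $|F^{(j)}(t)|=o(\omega^jf(t))$ for $j\ge1$. Also, the $K$th derivative of $\sqrt d\,(s-t)F(s)$ has $L^1$ norm $O(\Lambda^K)$ on $[t,1]$. Integrating by parts $K$ times,
\[
B_{ii}=\sqrt d\sum_{j=1}^{K-1}\frac{jF^{(j-1)}(t)}{(\ii\omega)^{j+1}}+O(n^{-\delta K})
=-\frac{\sqrt d}{\omega^2}\bigl(F(t)+o(f(t))\bigr)+O(n^{-\delta K}).
\]
Step 1 gives $F(t)\ge f(t)/4$. Taking $K$ large and using~\eqref{eq:near}, we get $-\operatorname{Re}B_{ii}\ge n^{-a-4\delta-o(1)}$.

\emph{Step 4: finite width.} Since $\psi$ vanishes when $N>4R$, Cauchy--Schwarz and Steps 2 and 3 show that, uniformly over unit vectors $v\in\R^n$,
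\[
\E\bigl[(v^T\phi)^2;N\le4R\bigr]\ge\frac{|v^TBv|^2}{v^T\Gamma v}\ge n^{-a-8\delta-o(1)}.
\]
Restricting further to $\mathcal B$ changes the left side negligibly. Now $m\hH$ dominates a sum of $m$ independent copies of $\phi\phi^T\mathbf 1_{\mathcal B\cap\{N\le4R\}}$, to which~\eqref{eq:chernoff} applies with
\[
\mu_-=n^{b-a-8\delta-o(1)},\qquad L=4R\log^2n.
\]
If $9\delta<\min\{\epsilon,\ b-a-1+a/a_*\}$, then $\mu_-/L$ is at least a positive power of $n$, and the lemma follows.
\end{proof}

\end{document}
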